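# A Short Proof for the Smooth Sensitivity of Below-Threshold Triangle Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Pfisterer, Hillebrand, and Suppakitpaisarn gave a two-step algorithm for counting below-threshold triangles under local weight differential privacy. Their main technical theorem states that a node of degree $d$ can compute the exact smooth sensitivity of its count in $O(d^2\log^2 d)$ time, for both a biased and an unbiased estimator. We give a short proof that treats both estimators together and improves the time to $O(d^2\log d)$. It rests on two observations: the middle of an optimal set of shifted points determines the target up to constantly many choices, and a simple optimality condition passes to subsets. We also give short proofs of their precision bounds and of their optimality theorem for planar graphs.

## 1 Introduction

Differential privacy [2] limits what a published statistic reveals about any one record, and its local version [3] does so without a trusted curator. In a road or communication network the links are usually known, so only their weights need protection [4].

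For unweighted graphs, locally private triangle counting has been studied through two-round protocols [5], lower bounds [6], and most recently interactive protocols with optimal dependence on the number of nodes [7]. Pfisterer, Hillebrand, and Suppakitpaisarn [1] introduced the weighted problem with public topology. They reduce the error in two ways: by choosing which node counts each triangle, and by calibrating noise to the smooth sensitivity [8].

### 1.1 Our contributions

Our main target is the smooth sensitivity theorem [1, Theorem 10]. The only earlier proof that we know is the original one. It uses fifteen lemmas, two algorithms, and two data structures for selecting distances. It solves three optimization problems separately: one for the biased estimator, and one for each sign of the change in the unbiased estimator.

**We prove the smooth sensitivity theorem with one algorithm and three short lemmas (Section 5).** From [1] we keep the view of shifting points on a line to a target, the preference for nearer points, and the use of sorting, prefix sums, and binary search. Two steps are new.

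- We enumerate the *center* of the shifted set instead of the target. The classical fact that a median minimizes a sum of distances then locates the target. The candidate sets become explicit intervals, so both selection structures and one logarithmic factor disappear.
- We use the fact that the property "no single deletion improves the objective" passes to subsets. This replaces the separate ratio tests and the optimization by differentiation in [1].

**We shorten the precision analysis and the planar argument (Sections 3 and 4).** Grouping triangles by their noisy edge gives Theorems 4 and 5 of [1] without computing any covariance. The planar assignment in [1] applies Hall's theorem to the inequality $|\Delta|\le m-2$, which is derived there by triangulating the graph and invoking a theorem of Hakimi and Schmeichel [11] (see also [12]). We keep Hall's theorem and obtain the inequality from the standard count of triangles by neighborhoods. We also show that planar optimality [1, Theorem 8] holds for every assignment.

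No result of [1] is used in our proofs. We do not revisit its communication bound, its assignment algorithms for general graphs, or its lower bound for growing degeneracy.

## 2 Preliminaries

### 2.1 Problem definition

Let $G=(V,E,w)$ be a simple graph with $n$ nodes, $m$ edges, integer weights, and maximum degree $d_{\max}$. The topology is public. A node $v$ of degree $d_v$ privately holds the vector $w^v\in\mathbb Z^{d_v}$ of its incident weights. Let $\Delta$ be the set of triangles, and let $w_T$ be the total weight of $T\in\Delta$. Given $\lambda\in\mathbb Z$, the task is to estimate
$$f(G)=\sum_{T\in\Delta}\mathbf 1\{w_T<\lambda\}.$$
As in [1], running times count arithmetic operations, comparisons, and exponentials at unit cost.

### 2.2 Local weight differential privacy

Write $y\sim y'$ when the integer vectors $y,y'$ satisfy $\|y-y'\|_1\le1$.

**Definition 1 (Local weight differential privacy [1]).** A randomized query $\mathcal R$ is $\varepsilon$-LWDP if $\Pr[\mathcal R(y)\in S]\le e^\varepsilon\Pr[\mathcal R(y')\in S]$ for all $y\sim y'$ and all events $S$. An algorithm is $\varepsilon$-LWDP if the budgets of its queries to each node sum to at most $\varepsilon$.

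**Definition 2 (Sensitivities [2, 8]).** For $q:\mathbb Z^d\to\mathbb R$ and $\beta>0$, the local, global, and $\beta$-smooth sensitivities are
$$LS_q(y)=\max_{y'\sim y}|q(y')-q(y)|,\qquad GS(q)=\max_y LS_q(y),$$
$$S^*_{q,\beta}(y)=\max_{z\in\mathbb Z^d}LS_q(y+z)\,e^{-\beta\|z\|_1}.$$

## 3 Two-step algorithm for publishing below-threshold triangle counts

We recall the algorithm of [1]. It has budgets $\varepsilon_1,\varepsilon_2$, and we put $p=e^{-\varepsilon_1}$.

### 3.1 Noisy releases and task assignments

The server obtains a weight $w_e+Z_e$ for every edge $e$. The noise variables are independent, with $\Pr[Z_e=i]=\frac{1-p}{1+p}p^{|i|}$ for $i\in\mathbb Z$. Using only the topology, the server assigns each triangle $T$ to one of its nodes $\rho(T)$.

Let $\Delta_v=\rho^{-1}(v)$, and let $e(T)$ be the edge of $T$ opposite $\rho(T)$. The *load* $l(e)$ is the number of triangles with $e(T)=e$. The number of pairs of triangles that use the same noisy edge is $\#C_4'=\sum_e\binom{l(e)}2$.

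### 3.2 Local counting

For a parameter $x\ge0$, define
$$h(r)=\begin{cases}1&r\le\lambda-2,\\ 1+x&r=\lambda-1,\\ -x&r=\lambda,\\ 0&r\ge\lambda+1.\end{cases}$$
The *biased estimator* has $x=0$. The *unbiased estimator*, due to Ghazi, Kamath, Kumar, and Manurangsi [9], has $x=p/(1-p)^2$. Node $v$ computes
$$f'_v(w^v)=\sum_{T\in\Delta_v}h\bigl(w_T+Z_{e(T)}\bigr).$$
We regard this as a function of $w^v$, with the published weights held fixed. The node adds Laplace noise of scale $GS(f'_v)/\varepsilon_2$, and the server sums the reports. The result is $(\varepsilon_1+\varepsilon_2)$-LWDP.

### 3.3 Analysis of two-step algorithm

**Theorem 1 (Precision).** *For every assignment, the expected squared error with the biased estimator is at most*
$$\frac{4d_{\max}m}{\varepsilon_2^2}+e^{-\varepsilon_1}|\Delta|^2.$$
*With the unbiased estimator it is at most*
$$\frac{4(1+2x)^2d_{\max}m}{\varepsilon_2^2}+\bigl(1+\varepsilon_1(1+x)^2\bigr)\bigl(|\Delta|+2\#C_4'\bigr).$$

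The proof is in Appendix A. Since $e^{-\varepsilon_1}\le\varepsilon_1^{-2}$, the first bound gives [1, Theorem 4] without its $\#C_4'$ term. Since $x=(2\sinh(\varepsilon_1/2))^{-2}\le\varepsilon_1^{-2}$, the second bound is
$$O\left(\frac{d_{\max}m}{\varepsilon_1^4\varepsilon_2^2}+\frac{|\Delta|+\#C_4'}{\varepsilon_1^3}\right)$$
for $\varepsilon_1=O(1)$. This is [1, Theorem 5]. The restriction on $\varepsilon_1$ is implicit there, since the Laplace noise does not vanish as $\varepsilon_1\to\infty$.

## 4 Assignment function $\rho$

The proofs for this section are in Appendix B.

**Lemma 1 (Planar assignment).** *Every planar graph has an assignment with $\#C_4'=0$, and one can be found in $O(n^2)$ time. In particular, $|\Delta|\le m$.*

**Theorem 2 (Optimal precision).** *Let $\varepsilon_1=\varepsilon_2=\varepsilon/2$ and $n\ge3$.*

1. *On planar graphs, the biased estimator with any assignment has expected squared error $O(n^2/\varepsilon^2)$.*
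2. *On graphs of degeneracy at most $\gamma$, for $\varepsilon=O(1)$, the unbiased estimator with a suitable assignment has expected squared error $O(n^2\gamma/\varepsilon^6+n\gamma^3/\varepsilon^3)$.*
3. *Every $\varepsilon$-LWDP algorithm has expected squared error at least $e^{-2\varepsilon}(n-2)^2/4$ on some planar input of degeneracy two.*

*Thus, for fixed $\varepsilon$ and fixed $\gamma\ge2$, both upper bounds are asymptotically optimal.*

## 5 Efficient smooth sensitivity calculation

A node can also calibrate its noise to the smooth sensitivity of $f'_v$, using the mechanism of [8]. Our main theorem shows how quickly that quantity can be computed.

**Theorem 3 (Computation time of smooth sensitivity).** *Let $v$ be a node of degree $d$. For either estimator, every assignment, all integer weights and thresholds, and every $\beta>0$, the value $S^*_{f'_v,\beta}(w^v)$ can be computed exactly in time*
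$$O(d+|\Delta_v|\log d).$$
*In particular, $O(d^2\log d)$ time suffices. The implied constants are absolute.*

For each incident edge, we sort the weights of the triangles through it. Some optimal solution shifts an interval of this array, and the center of that interval leaves at most fifteen possible targets. For each center and target, a binary search finds the longest interval that no single deletion improves. The best of these intervals is optimal. Appendix C contains the complete proof, which uses only Definition 2 and the definition of $f'_v$.

## 6 Conclusion

One search over centered intervals computes the smooth sensitivity of both estimators, with a shorter proof and one logarithmic factor fewer than before. For each incident edge, the computation now costs asymptotically no more than comparison sorting. Our results are theoretical, and we have not compared implementations.

## Appendix A. Analysis of two-step algorithm

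*Proof of Theorem 1.* Consecutive values of $h$ differ by at most $1+2x$, so $GS(f'_v)\le(1+2x)d_v$. The Laplace variables are independent and centered given the first step. They therefore add at most
$$\frac{2(1+2x)^2}{\varepsilon_2^2}\sum_v d_v^2\le\frac{4(1+2x)^2d_{\max}m}{\varepsilon_2^2}$$
to the expected squared error. The remaining error is $\sum_T\xi_T$, where
$$\xi_T=h(w_T+Z_{e(T)})-h_0(w_T),\qquad h_0(r)=\mathbf 1\{r<\lambda\}.$$

*Biased estimator.* Here $\xi_T^2$ indicates that the noise carries $T$ across the threshold. This requires nonzero noise of one specified sign, so $\mathbb E\xi_T^2\le p/(1+p)\le p$. By Cauchy–Schwarz, $\mathbb E(\sum_T\xi_T)^2\le p|\Delta|^2$.

*Unbiased estimator.* We check unbiasedness using the second-difference form from [10]. Put $(Lq)(r)=q(r+1)-2q(r)+q(r-1)$, so that $h=h_0-xLh_0$. If $\mu$ is the mass function of the noise, then $\mu-xL\mu$ vanishes away from zero and sums to one. Summation by parts now gives $\mathbb E\xi_T=0$.

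We have $|\xi_T|\le1$ except at two values of the noise. At those values $|\xi_T|\le1+x$, and each has probability at most $\frac{1-p}{1+p}\le\varepsilon_1/2$. Hence $\mathbb E\xi_T^2\le\sigma^2:=1+\varepsilon_1(1+x)^2$. Independence between edges and Cauchy–Schwarz within each edge give
$$\mathbb E\Bigl(\sum_T\xi_T\Bigr)^2=\sum_e\mathbb E\Bigl(\sum_{T:\,e(T)=e}\xi_T\Bigr)^2\le\sigma^2\sum_e l(e)^2=\sigma^2\bigl(|\Delta|+2\#C_4'\bigr).\qquad\square$$

## Appendix B. Assignment function

We use Euler's bound: a simple planar graph on $r\ge3$ nodes has at most $3r-6$ edges.

*Proof of Lemma 1.* Take $k\ge1$ triangles, and let their union $H$ have $n'$ nodes and $m'$ edges. Suppose that a node has degree $d\ge2$ in $H$ and lies in $\tau$ triangles of $H$. Its closed neighborhood has $d+1$ nodes and $d+\tau$ edges, so $\tau\le2d-3$. Summing over the nodes and applying Euler's bound to $H$ gives
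$$3k\le4m'-3n'\le3m'-6.$$
Thus any $k$ triangles contain at least $k$ edges. By Hall's theorem, the triangles have distinct representative edges $e(T)\in T$. Assigning each $T$ to the node opposite $e(T)$ makes every load at most one.

The triangles can be listed in $O(nm)=O(n^2)$ time. The triangle–edge incidence graph has size $O(n)$, so augmenting paths find the representatives in $O(n^2)$ time. $\square$

*Proof of Theorem 2.* For part 1, substitute $|\Delta|\le m\le3n$ and $d_{\max}\le n$ into Theorem 1. The constructions for the other two parts are those of [1].

For part 2, order the nodes so that each has at most $\gamma$ later neighbors, and assign every triangle to its last node. Then $m\le n\gamma$ and every load is at most $\gamma$. Hence $|\Delta|+2\#C_4'=\sum_e l(e)^2\le n\gamma^3$, and Theorem 1 applies.

For part 3, take $n-2$ triangles sharing one edge of weight $b\in\{0,1\}$. Set all other weights to zero, and let $\lambda=1$. The count is $n-2$ for $b=0$ and zero for $b=1$. Only two nodes see $b$, so by composition the two distributions of the output $Y$ are within a factor $e^{2\varepsilon}$. Consequently,
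$$\mathbb E_0(Y-n+2)^2+\mathbb E_1Y^2\ge e^{-2\varepsilon}\,\mathbb E_1\bigl[(Y-n+2)^2+Y^2\bigr]\ge\tfrac12e^{-2\varepsilon}(n-2)^2.$$
One of the two errors is at least half of this. $\square$

## Appendix C. Efficient smooth sensitivity computation for both estimators

### C.1 Shifting points to a target

Let $\psi(u)=h(\lambda-1+u)-h(\lambda+u)$. Then $\psi(0)=1+2x$, $\psi(\pm1)=-x$, and $\psi$ vanishes elsewhere.

In Definition 2, fix the incident edge $e$ and the sign $b\in\{-1,1\}$ of the unit change that defines the local sensitivity. Let $T_1,\dots,T_s$ be the triangles of $\Delta_v$ through $e$. We may assume $s\ge1$, since otherwise the change has no effect. Put
$$a_j=w_{T_j}+Z_{e(T_j)}-\lambda+\mathbf 1\{b=1\}.$$
Node $v$ knows these integers. Number the triangles so that $a_1\le\dots\le a_s$.

Each $T_j$ has exactly one other edge at $v$, and these edges are distinct. Write $z_j$ for the perturbation of that edge and $-t$ for the perturbation of $e$. We call $t$ the *target*. Perturbing any further edge only increases the penalty. The unit change on $e$ alters $f'_v$ by $|\sum_j\psi(a_j+z_j-t)|$ in absolute value. Hence the smooth sensitivity is the maximum, over $e$, $b$, and $\varphi\in\{\psi,-\psi\}$, of
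$$\mathrm{OPT}=\max_{t\in\mathbb Z,\ z\in\mathbb Z^s}\ e^{-\beta(|t|+\|z\|_1)}\sum_{j=1}^s\varphi(a_j+z_j-t).\tag{1}$$

If $x=0$, we omit $\varphi=-\psi$, which is never positive. In all remaining cases $M=\max\varphi$ is positive. Thus $\mathrm{OPT}>0$, and the exponential factor ensures that (1) has a finite, nonempty set of maximizers.

Call $u$ a *peak* if $\varphi(u)=M$. Moving $u$ to a nearest peak has a *gain* $g(u)=M-\varphi(u)$ and a *cost* $\delta(u)$, the distance moved. The pairs $(g(u),\delta(u))$ are as follows.

| | $u=0$ | $\lvert u\rvert=1$ | $\lvert u\rvert\ge2$ |
|---|---|---|---|
| $\varphi=\psi$ | $(0,\ 0)$ | $(1+3x,\ 1)$ | $(1+2x,\ \lvert u\rvert)$ |
| $\varphi=-\psi$ | $(1+3x,\ 1)$ | $(0,\ 0)$ | $(x,\ \lvert u\rvert-1)$ |

For a given target $t$, we call $a_j-t$ the *position* of point $j$, and we write $g_j=g(a_j-t)$ and $\delta_j=\delta(a_j-t)$. Move the points of a set $W\subseteq\{1,\dots,s\}$ to nearest peaks, and leave the others in place. The sum and the objective in (1) become
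$$F_t(W)=\sum_{j=1}^s\varphi(a_j-t)+\sum_{j\in W}g_j,\qquad \mathrm{Obj}_t(W)=F_t(W)\,e^{-\beta\left(|t|+\sum_{j\in W}\delta_j\right)}.$$

**Lemma 2.** $\mathrm{OPT}=\max_{t,W}\mathrm{Obj}_t(W)$.

*Proof.* Take an optimal solution of (1). A point that moves but does not reach a peak contributes at most zero and costs at least one. If $\varphi(a_j-t)\ge0$, leave it in place instead. Otherwise its position is adjacent to a peak, and we move it there. Neither change lowers the sum or raises the cost. Now every moved point reaches a peak, and a nearest peak is cheapest. $\square$

### C.2 The center determines the target

The *window* with center $c$ and size $k$ is
$$W_{c,k}=\{c-\lfloor k/2\rfloor,\ \dots,\ c+\lceil k/2\rceil-1\}.$$
We allow those $k\ge0$ for which it lies in $\{1,\dots,s\}$. Every interval of indices is a window, and the windows with center $c$ form a chain $\emptyset\subset\{c\}\subset\{c-1,c\}\subset\cdots$.

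Set $a_0=a_1$. Let $\mathcal T_c$ be the set of integers within distance two of $0$, $a_{c-1}$, or $a_c$. It has at most fifteen elements.

**Lemma 3.** *There are $c$, $k$, and $t\in\mathcal T_c$ with $\mathrm{Obj}_t(W_{c,k})=\mathrm{OPT}$.*

*Proof.* Take an optimal pair $(t,W)$ with $t$ least. List the indices by nondecreasing $|a_j-t|$, starting at a nearest point and repeatedly extending to the nearer adjacent index. Every prefix of this list is a window.

By the table, among points not at a peak, an earlier point has no smaller gain and no larger cost than a later one. Points at a peak have zero gain and zero cost. By exchanging points, we may therefore assume that $W$ is a prefix.

If $W$ is empty, then $F_t(W)>0$ forces some point $c$ to be at a peak, and $(t,\{c\})$ proves the claim. Otherwise write $W=W_{c,k}$ with $k\ge1$. If $|a_c-t|\le2$, we are done.

Suppose that $|a_c-t|\ge3$. Since $W$ is a prefix containing $c$, every $j\notin W$ has $|a_j-t|\ge3$. Hence $F_\tau(W)=kM$ for each $\tau\in\{t-1,t,t+1\}$. For $j\in W$, choose a peak $\pi_j\in\{-1,0,1\}$ nearest to $a_j-t$, and put
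$$C(\tau)=|\tau|+\sum_{j\in W}|a_j-\pi_j-\tau|.$$
For these three targets we have $\mathrm{Obj}_\tau(W)\ge kMe^{-\beta C(\tau)}$, with equality at $\tau=t$. Our choice of $t$ gives $C(t-1)>C(t)\le C(t+1)$. Thus $t$ is the lower median of the $k+1$ numbers $0$ and $(a_j-\pi_j)_{j\in W}$, that is, their element of rank $\lfloor k/2\rfloor+1$.

Among $(a_j)_{j\in W}$, the element of that rank is $a_c$. After inserting $0$, it is one of $0$, $a_{c-1}$, and $a_c$. Subtracting the $\pi_j$ changes it by at most one. Hence $t\in\mathcal T_c$. $\square$

### C.3 Stable sets

Fix $t$. Call $W$ *stable* if $\mathrm{Obj}_t(W\setminus\{j\})\le\mathrm{Obj}_t(W)$ for every $j\in W$. The empty set is stable, and so is every optimal set.

**Lemma 4.** *If $W$ is stable and $W'\subseteq W$, then $W'$ is stable and $\mathrm{Obj}_t(W')\le\mathrm{Obj}_t(W)$.*

*Proof.* After cancelling a positive exponential factor, stability reads
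$$(1-e^{-\beta\delta_j})\,F_t(W)\le g_j\qquad\text{for all }j\in W.\tag{2}$$
Gains are nonnegative, so $F_t(W')\le F_t(W)$. Since $1-e^{-\beta\delta_j}\ge0$, condition (2) passes to $W'$. Now delete the elements of $W\setminus W'$ one at a time. Every intermediate set is stable, so no deletion increases the objective. $\square$

### C.4 Algorithm

> **Algorithm 1: Computation of OPT**
>
> 1. Sort $a_1,\dots,a_s$ and compute their prefix sums.
> 2. For each $c\in\{1,\dots,s\}$ and $t\in\mathcal T_c$, find by binary search the largest $k$ for which $W_{c,k}$ is stable, and record $\mathrm{Obj}_t(W_{c,k})$.
> 3. Return the largest recorded value.

*Proof of Theorem 3.* The binary search is valid by Lemma 4, and every recorded value is at most $\mathrm{OPT}$ by Lemma 2. Take $c,k,t$ from Lemma 3. The window $W_{c,k}$ is optimal and hence stable, so the window found for $(c,t)$ contains it. By Lemma 4, the value recorded for $(c,t)$ is at least $\mathrm{OPT}$. The algorithm is therefore correct.

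For the running time, fix $(c,t)$. Four binary searches split the array into five blocks, according to whether $a_j-t$ is at most $-2$, equal to $-1$, equal to $0$, equal to $1$, or at least $2$. On each block, $g_j$ is constant and $\delta_j$ is an affine function of $a_j$. The blocks cut any window into at most five intervals, so lengths and prefix sums give its $F_t$ and $\mathrm{Obj}_t$ in constant time. Since $\delta_j$ is monotone on each of these intervals, it suffices to test (2) at their endpoints. A stability test thus takes constant time.

There are at most $15s$ pairs $(c,t)$, so Algorithm 1 takes $O(s\log(s+1))$ time. We run it for each incident edge $e$ and the at most four choices of $(b,\varphi)$. We return the maximum, or zero if $\Delta_v$ is empty. Grouping the triangles by incident edge takes $O(d+|\Delta_v|)$ time. The group sizes $s$ are less than $d$ and sum to $2|\Delta_v|\le d(d-1)$. The total time is $O(d+|\Delta_v|\log d)$. $\square$
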